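# Ishikawa Proximal Point Algorithms with Restarts and Arbitrary Extrapolation: The Optimal Residual Rate up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proximal point algorithms with a fixed resolvent parameter that work in cycles. A cycle consists of $k$ Ishikawa-type steps with convex coefficients, followed by an extrapolation with arbitrary real weights. Only the extrapolated point is passed to the next cycle. For maximal monotone inclusions in Hilbert space, the best worst-case residual after $n$ cycles is shown to be of order $1/(k\sqrt n)$, up to a factor $\log^5(kn+2)$. The lower bound holds for predetermined coefficients and for coefficients that depend continuously on the inner products of the observed residuals. For affine problems, in contrast, $k=2$ already gives order $1/n$. In $\ell_\infty$, a single nonexpansive mapping enforces the lower bound against every rule for choosing such coefficients.

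## 1. Introduction

The proximal point algorithm of Rockafellar [1] is the basic method for set-valued monotone inclusions. Eckstein and Bertsekas [2] added a relaxation parameter, and Verma [3] studied a hybrid version for $(A,\eta)$-maximal monotone mappings. Li, Xu, and Jin [4] inserted a second resolvent step in the manner of Ishikawa [5] and stated a linear rate under a contraction-type condition. The parameters of their inner step do not appear in that rate. It is therefore natural to ask what inner steps can achieve when there is no contraction and the outer parameters are completely free.

After $N$ evaluations the proximal point algorithm has residual $O(N^{-1/2})$ [6]. Halpern's iteration attains the optimal order $1/N$ [7, 8], but it keeps its starting point forever. For restarted methods with time-invariant coefficients, Golowich et al. [9] obtained a lower bound of order $1/(k\sqrt n)$ from linear examples; see [10] for Mann iterations. Time-varying coefficients escape such examples. They accelerate gradient descent on all smooth convex functions [11] and the extragradient method on biaffine problems [12]. Large signed weights, recomputed in every cycle, are also the mechanism of restarted vector extrapolation [13, 14].

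In this paper we prove that, for nonlinear monotone inclusions, extrapolation after $k$ convex inner steps cannot improve the order $1/(k\sqrt n)$ by more than logarithms. Theorem 3.5 treats predetermined coefficients, and Theorem 4.4 treats continuous adaptive rules. Theorem 4.5 treats all rules, for a nonexpansive mapping of $\ell_\infty$. An Ishikawa-hybrid algorithm attains the order $1/(k\sqrt n)$ in Hilbert space (Theorem 4.2). No affine example can prove the lower bound (Proposition 4.3).

As in the lower bound of Ma and Chen for gradient descent [15] (see also [16]), the hard instance is adapted to the large steps of the schedule. Here we steer the iterate, by the intermediate value theorem, into a region where a large extrapolation throws it far away. The resulting distance is then used to start a larger copy of the construction.

## 2. Preliminaries

Let $X$ be a real Hilbert space and $M:X\to2^X$ a maximal monotone mapping. We consider the problem of finding $x^*$ with
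$$0\in M(x^*).\tag{2.1}$$
Fix $\rho>0$, and put $J=(I+\rho M)^{-1}$ and $T=2J-I$. The mappings $T$ arising in this way are exactly the nonexpansive self-mappings of $X$, and the solutions of (2.1) are the fixed points of $T$ [17]. We call $\|y-Ty\|$ the *residual* at $y$. Note that $(y-Ty)/(2\rho)\in M(Jy)$.

**Definition 2.1.** Cycle $m$ of a *$k$-step scheme* maps $x=x_{m-1}$ to $x_m$ by
$$y_1=x,\qquad y_j=\beta_{j0}x+\sum_{l=1}^{j-1}\beta_{jl}Ty_l\quad(2\le j\le k),\qquad x_m=\alpha_0x+\sum_{j=1}^k\alpha_jTy_j.\tag{2.2}$$
Here $\beta_{jl}\ge0$ and $\sum_l\beta_{jl}=1$, while the $\alpha_j$ are arbitrary real numbers with sum $1$. All coefficients may depend on $m$. The $y_j$ are the *evaluation points*. The scheme is *predetermined* if its coefficients do not depend on $T$ or $x_0$. They may depend on the number $n$ of cycles.

**Remark 2.2.** The following are special cases.

(i) The Ishikawa proximal step $y=(1-\beta)x+\beta Jx$, $x^+=(1-\alpha)x+\alpha Jy$, with $\beta\in[0,2]$ and $\alpha\in\mathbb R$. This includes the algorithm of [4] for (2.1), with the classical resolvent, exact evaluations and constant $\rho$.

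(ii) Halpern's iteration, restarted after every $k$ evaluations.

(iii) Replacing $x$ by any affine combination of $x,Tx,\dots,T^kx$, or of $x,Jx,\dots,J^kx$.

Put $g_j=y_j-Ty_j$. By induction, (2.2) takes the form
$$y_j=x-\sum_{l<j}a_{jl}g_l,\qquad x_m=x-\sum_jb_jg_j,\qquad a_{jl}\ge0,\quad\sum_la_{jl}\le k-1.\tag{2.3}$$
If $T$ is multiplication by $z$ on $\mathbb C=\mathbb R^2$, then $y_j=q_j(z)x$. The polynomial $q_j$ has degree less than $j$ and nonnegative coefficients with sum $1$. Moreover $x_m=R_m(z)x$, where
$$R_m(z)=1-(1-z)B_m(z),\qquad B_m=\sum_jb_jq_j.$$
Define
$$h_m=\sum_jb_j=R_m'(1),\qquad \ell_m=k+|h_m|,\qquad\sigma_m=\max_{|z|=1}|B_m(z)|.$$
A *block* $I$ is a set of consecutive cycles, and its *length* is $\ell(I)=\sum_{m\in I}\ell_m$. We repeatedly use one consequence of (2.3). If all $g_j$ in a block equal $g$, then each evaluation point and iterate of the block differs from its starting point by $tg$, with $|t|\le\ell(I)$.

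**Definition 2.3.** Fix a predetermined scheme with $n$ cycles, and number its evaluations $1,\dots,N$, where $N=kn$. A *run* consists of vectors $x_0,g_1,\dots,g_N$ in a Euclidean space. We call the $g_i$ *responses*; they determine the points $y_i$ through (2.3). We add an index $0$ with $y_0=g_0=0$, representing the solution. The *slack* of a pair of indices is
$$S(i,j)=2\langle g_i-g_j,y_i-y_j\rangle-\|g_i-g_j\|^2.$$
The run is *admissible* if all slacks are nonnegative.

Slacks add under orthogonal direct sums. Giving a run the *weight* $w$ means multiplying its vectors by $\sqrt w$, and hence its slacks by $w$. Admissibility says that $y_i\mapsto y_i-g_i$ is nonexpansive, so Kirszbraun's extension theorem gives the following.

**Lemma 2.4** (see [17]). *Every admissible run is generated by a nonexpansive mapping $T$ with $T0=0$.*

We also need two classical facts about polynomials.

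**Lemma 2.5** (see [18]).

(i) *If $B$ has degree at most $d$ and $0<r\le r'$, then $\max_{|z|=r'}|B|\le(r'/r)^d\max_{|z|=r}|B|$.*

(ii) (M. Riesz) *Let $t_\nu=(2\nu-1)\pi/(2d)$ and $\mu_\nu=(2d\sin(t_\nu/2))^{-2}$ for $1\le\nu\le2d$. Then $\sum\mu_\nu=1$, and every trigonometric polynomial $P$ of degree at most $d$ satisfies*
$$P'(0)=d\sum_\nu(-1)^{\nu+1}\mu_\nu P(t_\nu).$$
*In particular, $\|P'\|_\infty\le d\|P\|_\infty$.*

## 3. The Existence of Hard Inclusions

Fix a predetermined scheme, and let $W$ be an upper bound for the total length of its cycles.

We begin with a planar mapping. Let $|z|=1-1/k$ and $\xi=1/(1-z)$, so that $\operatorname{Re}\xi\ge1/2$ and $|\xi|\le k$. As $(r,\tau)$ travels along the path
$$([0,1]\times\{0\})\cup(\{1\}\times[0,\infty)),$$
the number $|\xi r+\tau|$ increases strictly from $0$ to $\infty$. We may therefore define $G:\mathbb C\to\mathbb C$ by
$$G\big((\xi r+\tau)\omega\big)=r\omega\qquad(|\omega|=1).$$
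Let $\phi_m$ be the mapping $x_{m-1}\mapsto x_m$ for $T=I-G$.

**Lemma 3.1.**

(i) *$I-G$ is nonexpansive, $|Gu|\le1$, and $\langle Gu,u\rangle\ge\max\{0,|u|-k\}$.*

(ii) *If $|v_1|\le|v_2|$, there are $u_1,u_2$ with $\phi_m(u_i)=v_i$ and $|u_1|\le|u_2|\le|v_2|+2\ell_m$.*

(iii) *If $\sigma_m\ge4s$ and $s\ge3k$, then for a suitable $z$ there are $u_1,u_2$ with*
$$|u_1|\le\min\{k,|u_2|\},\qquad|u_2|\le2k,\qquad\phi_m(u_1)=s,\qquad|\phi_m(u_2)|\le2\ell_m.$$

*Proof.* (i) For points $u,u'$ with parameters $(r,\tau,\omega)$ and $(r',\tau',\omega')$,
$$\langle Gu-Gu',u-u'\rangle=\operatorname{Re}\xi\,|Gu-Gu'|^2+\langle r\omega-r'\omega',\tau\omega-\tau'\omega'\rangle.$$
The last term is at least $(r-r')(\tau-\tau')\ge0$, which proves nonexpansiveness. Also $\langle Gu,u\rangle\ge r\tau=\tau$ and $|u|\le k+\tau$.

(ii) The mapping $\phi_m$ is continuous, fixes $0$, and commutes with rotations. If $\tau\ge k$, then by (2.3) all responses in the cycle started at $\xi+\tau$ equal $1$. Hence
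$$\phi_m(\xi+\tau)=\xi+\tau-h_m.\tag{3.1}$$
For $\tau=|v_2|+\ell_m$ this has modulus at least $|v_2|$, while $|\xi+\tau|\le|v_2|+2\ell_m$. The intermediate value theorem and a rotation give $u_2$. The same argument on the segment $[0,u_2]$ gives $u_1$.

(iii) Choose $z$ with $|B_m(z)|\ge\sigma_m/e$. This is possible by Lemma 2.5(i), and is trivial for $k=1$. On the disc $|u|\le|\xi|$ we have $Tu=zu$. Since $|q_j(z)|\le1$, it follows that $\phi_m(u)=R_m(z)u$ on this disc. Now
$$|R_m(z)\xi|=|\xi-B_m(z)|\ge4s/e-k\ge s,$$
so the disc contains a suitable $u_1$. Take $u_2=\xi+k$ and use (3.1). ∎

The next lemma creates positive slack between the entire past and a short block, however long the past may be.

**Lemma 3.2.** *Let $I'$ be a block starting at cycle $m+1$. Suppose that $\ell_m\le\Lambda$, $\ell(I')\le\Lambda$, $s\ge1000\Lambda$, and $\sigma_m\ge4s$. Divide the indices into three classes: early ($0$ and the cycles up to $m$), those in $I'$, and late (after $I'$). Then there is a run with $\|x_0\|\le3W$ such that $S\ge0$ within each class, $S\ge s$ between early indices and $I'$, and $S\ge-3s$ for all pairs.*

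*Proof.* Take $z,u_1,u_2$ from Lemma 3.1(iii), and apply Lemma 3.1(ii) backwards through cycles $m-1,\dots,1$. This gives two trajectories of $I-G$. Before cycle $m$ is completed, each iterate of the first has modulus at most that of the second. Both starting points have modulus at most $2W$.

After cycle $m$, give the first trajectory response $2$ in $I'$ and $0$ afterwards. Give the second response $0$ throughout. Take their direct sum. The assertions about $x_0$ and about pairs within a class follow at once.

Let $(y,g)$ and $(\tilde y,\tilde g)$ be the two components at an early index. By (2.3), $|\tilde y|\ge|y|-2k$. After cycle $m$ the second component rests at a point of modulus at most $2\Lambda$. By Lemma 3.1(i), its slack between this early index and any non-early index is at least
$$2(|\tilde y|-k)-4\Lambda-1\ge2|y|-11\Lambda.\tag{3.2}$$
In $I'$ the first component is at a real point $t\ge s-2\Lambda$. Its slack with the early index is
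$$2\langle2-g,t-y\rangle-|2-g|^2\ge2(t-|y|-k)-9\ge2s-2|y|-15\Lambda.$$
Adding (3.2) gives at least $2s-26\Lambda\ge s$.

At a late index the first component has response $0$ and lies within $2\Lambda$ of $s$. The total slack is then at least $-2s-16\Lambda$ with an early index, and at least $-20\Lambda$ with an index in $I'$. Both bounds exceed $-3s$. ∎

The following run consumes slack of order $\Lambda$ and returns slack of order $s$.

**Lemma 3.3.** *Let $I$ be a block ending at cycle $m$, and let $I'$ be a nonempty block starting at cycle $m+1$. Suppose that*
$$\ell(I)\le\Lambda,\qquad s\ge1000\Lambda,\qquad\sigma_m\ge4s,\qquad0<\delta\le\frac{s}{10\,\ell(I')}.$$
*Divide the indices into four classes: early ($0$ and those before $I$), $I$, $I'$, and late. Then there is a run with $x_0=0$, with $\|g_j\|\ge\delta$ in $I'$, and with $S\ge0$ within each class. Between classes, $S$ has the following lower bounds.*

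| | $I$ | $I'$ | late |
|---|---|---|---|
| early | $-39\Lambda$ | $\delta s/2$ | $0$ |
| $I$ | | $s/2$ | $s/2$ |
| $I'$ | | | $-5\delta^2\ell(I')$ |

*Proof.* We work in $\mathbb C\oplus\mathbb R$. Early responses are $0$, so early points are $0$.

Lemma 3.1(ii) and (iii) give a trajectory of $I-G$ through the block $I$ that ends at $s$ and whose evaluation points have modulus at most $2\Lambda$. Translate it to start at $0$, and use it as the complex component in $I$. Give the real component the constant response $-2$ in $I$.

Let $v=(3/5,4/5)\in\mathbb C\oplus\mathbb R$, a unit vector. For indices $i$ in $I$,
$$\|y_i\|\le5\Lambda,\qquad\|g_i\|\le3,\qquad\langle g_i,v\rangle\le-1.\tag{3.3}$$
Also $\langle x_m,v\rangle\ge3s/5-3\Lambda$.

Let $P$ be the orthogonal projection onto $v^\perp$. For indices $j$ after $I$, define successively
$$g_j=\Lambda^{-1}Py_j+\delta_jv,$$
where $\delta_j=\delta$ in $I'$ and $\delta_j=0$ afterwards. Then
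$$\langle y_j,v\rangle\ge s/2-3\Lambda,\qquad\delta_j\le s/10.\tag{3.4}$$
Write $S=S^\perp+S^v$ according to the decomposition $v^\perp\oplus\mathbb Rv$.

Pairs within $I$ have nonnegative slack by Lemma 3.1(i). The entry $-39\Lambda$ follows from (3.3).

If neither index lies in $I$, both satisfy $Pg=Py/\Lambda$. Since $\Lambda\ge1$, this gives $S^\perp\ge0$. Within a class, $S^v=0$. Between an early index and an index $j$ after $I$,
$$S^v=\delta_j(2\langle y_j,v\rangle-\delta_j)\ge\delta_js/2.$$
Between $I'$ and a late index, the $v$-coordinates differ by at most $2\delta\ell(I')$. Hence $S^v\ge-5\delta^2\ell(I')$.

Finally, let $i$ lie in $I$ and $j$ after $I$. Put $a=P(g_j-g_i)$ and $b=P(g_i-y_i/\Lambda)$. Then $P(y_j-y_i)=\Lambda(a+b)$ and $\|b\|\le8$, so
$$S^\perp\ge\Lambda(\|a\|^2+2\langle a,b\rangle)\ge-64\Lambda.$$
The number $\gamma=\langle g_j-g_i,v\rangle$ lies in $[1,s/10+3]$. By (3.3) and (3.4),
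$$S^v=\gamma\big(2\langle y_j-y_i,v\rangle-\gamma\big)\ge0.9s-19\Lambda.$$
Thus $S\ge0.9s-83\Lambda\ge s/2$. ∎

Put $p=\lceil4\log_2W\rceil+1$. Call cycle $m$ *unstable* if one of the following holds:

(a) $\sigma_m\ge4000W^2$;

(b) there are cycles $m_0<\dots<m_p=m$ with $\sigma_{m_l}\ge4000\,\ell([m_0,m_p])$ for all $l$.

**Lemma 3.4.** *If cycle $m$ is unstable, there is an admissible run with $\|x_0\|\le1$ and $\|g_j\|\ge1$ at every evaluation after cycle $m$.*

*Proof.* We may assume that $m$ is not the last cycle.

In case (a), apply Lemma 3.3 with $I=[1,m]$, with $I'$ consisting of all remaining cycles, and with $\Lambda=W$, $s=1000W^2$, $\delta=100W$. Negative slack can occur only between index $0$ and $I$. Add the one-dimensional run with starting point $21W$ and constant response $1$. It has slack at least $39W$ between index $0$ and every other index, and zero slack otherwise. The sum is admissible, and dividing its vectors by $21W$ proves the claim.

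In case (b), put $\Lambda=\ell([m_0,m_p])$ and $s=1000\Lambda$. Let $I_0$ consist of index $0$ and the cycles up to $m_0$. Let $I_l=(m_{l-1},m_l]$ for $1\le l\le p$, and let $I_{p+1}$ consist of the remaining cycles. Form the direct sum of the following runs.

- Run $0$ comes from Lemma 3.2 at cycle $m_0$, with $I'=I_1$. It has weight $1$.
- Run $l$, for $1\le l\le p$, comes from Lemma 3.3 with $I=I_l$ and $I'=I_{l+1}$. It has weight $w_l=2^{l+3}$. We take $\delta=1$ for $l<p$ and $\delta=1/W$ for $l=p$.

Pairs within one $I_a$ have nonnegative slack. Consider a pair in $I_a\times I_b$ with $a<b$. At most three runs contribute negatively:

- run $0$ contributes at least $-3s$;
- run $b$, if $b\le p$, contributes at least $-39\Lambda w_b$;
- run $a-1$, if $a\ge2$, contributes at least $-5\Lambda w_{a-1}$.

These losses are covered as follows.

- If $b=1$, run $0$ in fact contributes at least $s\ge39\Lambda w_1$.
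- If $2\le b\le p$, run $b-1$ contributes at least $w_{b-1}s/2\ge3s+83\Lambda w_{b-1}$.
- If $b=p+1$ and $a\ge1$, run $a$ contributes at least $w_as/2\ge3s+5\Lambda w_a$.
- If $b=p+1$ and $a=0$, run $p$ contributes at least $w_ps/(2W)\ge3s$, because $w_p\ge16W^4$.

The sum is therefore admissible. Its starting point has norm at most $3W$, and its responses in $I_{p+1}$ have norm at least $\sqrt{w_p}/W\ge4W$. Divide all vectors by $3W$. ∎

**Theorem 3.5.** *There is an absolute constant $c\in(0,1]$ with the following property. For all $k,n\ge1$ and every predetermined $k$-step scheme, there are a finite-dimensional Euclidean space, a maximal monotone $M$ with $0\in M(0)$, and a starting point with $\|x_0\|\le1$, such that every evaluation point $y$ of the first $n$ cycles satisfies*
$$\|y-Ty\|\ge\varepsilon(k,n):=\frac{c}{k\sqrt n\,\log^5(kn+2)}.\tag{3.5}$$

*Proof.* Put $N=kn$ and $L=\log(N+2)$. The constants $C_i$ below are absolute. We construct at most three nonexpansive mappings fixing $0$, with starting points of norm at most $1$, such that each evaluation has a large residual for one of them. Their direct sum, rescaled by $1/\sqrt3$, then proves the theorem.

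*Step 1: a bound on the lengths.* Consider the cyclic shift on $\mathbb R^{N+1}$, started at a unit basis vector. Let $n'$ be the last cycle containing an evaluation with residual at most $1$. If there is none, we are done. Otherwise only the first $n'$ cycles remain to be treated. Their evaluation points do not depend on the last extrapolation, so we truncate the scheme and set $x_{n'}=x_{n'-1}$.

The evaluation just mentioned corresponds to a polynomial $f$ of degree less than $N$, with $f(1)=1$, that is divisible by $R_1\cdots R_{n'-1}$. The coefficient vector of $(1-z)f$ has Euclidean norm at most $1$. Each coefficient of $f$ therefore has modulus at most $\sqrt N$, and
$$|f(z)|\le N^2\max\{1,|z|\}^N.$$
Jensen's formula on the disc $|z-1|\le e/r$ gives, for the zeros $\zeta$ of $f$ counted with multiplicity,
$$\#\{\zeta:|1-\zeta|^{-1}\ge r\}\le2L+3N/r.\tag{3.6}$$
Also $|f'|\le3N^3$ on $|z-1|\le1/N$, so every zero satisfies $|1-\zeta|^{-1}\le3N^3$. Since $h_m=\sum_{R_m(\zeta)=0}(1-\zeta)^{-1}$, we may take $W=4N^4$.

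Call a cycle *long* if $R_m$ has a zero with $|1-\zeta|^{-1}\ge N$. By (3.6), there are at most $5L$ long cycles. The other cycles have total length at most
$$2N+\int_1^N(2L+3N/r)\,dr\le7NL.\tag{3.7}$$

*Step 2: large extrapolations are rare.* Let $n''$ be the first unstable cycle of the truncated scheme, or $n'$ if there is none. Lemmas 3.4 and 2.4 handle the evaluations after cycle $n''$. The remaining evaluations involve only the extrapolations of cycles $m<n''$.

Let $\mathcal N(t)$ be the number of $m<n''$ with $\sigma_m\ge t$. Divide these cycles, in order, into $\lfloor\mathcal N(t)/(p+1)\rfloor$ groups of $p+1$, discarding any remainder. The blocks spanned by the groups are disjoint. Each has length greater than $t/4000$, because (b) fails, and at most $5L$ of them contain a long cycle. Since $p=O(L)$, (3.7) yields
$$\mathcal N(t)\le(p+1)\Big(1+5L+\frac{28000NL}{t}\Big)\le C_1L^2\Big(1+\frac Nt\Big).$$
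Call $m<n''$ *exceptional* if $\sigma_m\ge N$, and *ordinary* otherwise. There are at most $2C_1L^2$ exceptional cycles, and each has $\sigma_m<4000W^2$ because (a) fails. Moreover, with $C_2\ge2$,
$$\sum_{m\text{ ordinary}}\sigma_m\le n+\int_1^N\mathcal N(t)\,dt\le C_2NL^3.\tag{3.8}$$

*Step 3: slow rotations survive.* Since $B_m(1)$ is real, Lemma 2.5(ii) gives $|\operatorname{Im}B_m(e^{i\theta})|\le(k-1)\sigma_m|\theta|$ for real $\theta$. Hence
$$\operatorname{Re}R_m(e^{i\theta})=1-(1-\cos\theta)\operatorname{Re}B_m-\sin\theta\operatorname{Im}B_m\ge1-k\sigma_m\theta^2.$$
Put $\theta_0=(2C_2kNL^3)^{-1/2}\le1/(2k)$, and let $|\theta|\le\theta_0$. By (3.8), any product of the factors $|R_m(e^{i\theta})|$ over distinct ordinary cycles is at least $1/2$. Also $|q_j(e^{i\theta})|\ge1/2$ and $|1-e^{i\theta}|\ge|\theta|/2$.

Fix an evaluation in the first $n''$ cycles. For the rotation by $\theta$, started at $1$, its residual is thus at least $|\theta F(\theta)|/8$. Here $F(\theta)$ is the product of $R_m(e^{i\theta})$ over the preceding exceptional cycles.

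By Lemma 2.5(i) and the maximum principle, each exceptional factor has modulus at most $e(1+8000W^2)$ for complex $|\theta|\le1/k$. So $|F|\le2^{d_0}$ on that disc, for a positive integer $d_0\le C_3L^3$ independent of the evaluation. Put $d=2d_0+8$. By Cauchy's estimates, the Taylor polynomial $\tilde F$ of $F$ of degree $d-1$ satisfies
$$|F-\tilde F|\le2^{d_0+1-d}\le\frac1{2d}\qquad(|\theta|\le\theta_0).$$
Apply Lemma 2.5(ii) to $P(t)=\theta_0\sin t\,\tilde F(\theta_0\sin t)$, for which $P'(0)=\theta_0$. With $\theta_\nu=\theta_0\sin t_\nu$ for $1\le\nu\le 2d$, we obtain
$$\sum_\nu\mu_\nu|\theta_\nu F(\theta_\nu)|\ge\frac{\theta_0}{2d}.$$
Take the mapping $\operatorname{diag}(e^{i\theta_\nu})$ on $\mathbb C^{2d}$, with the unit starting vector $(\sqrt{\mu_\nu})_\nu$. By the Cauchy–Schwarz inequality, every residual in the first $n''$ cycles is at least
$$\frac{\theta_0}{16d}\ge\frac{1}{C_4\sqrt{kN}\,L^{9/2}}.$$
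This completes the proof. ∎

## 4. Ishikawa-Hybrid Proximal Point Algorithms

The lower bound is matched by combining Halpern's inner coefficients with a hybrid correction of the kind introduced by Solodov and Svaiter [19].

**Algorithm 4.1.** Choose $x_0\in X$. For $m=1,2,\dots$, put $x=x_{m-1}$ and perform two steps.

*Step 1.* Set $y_1=x$ and $y_{j+1}=(x+jTy_j)/(j+1)$ for $1\le j<k$.

*Step 2.* Set $x_m=x-\frac k2(y_k-Ty_k)$.

**Theorem 4.2.** *Let $X$ be a Hilbert space and let $x^*$ solve (2.1). Algorithm 4.1 is a predetermined $k$-step scheme, and some evaluation point in its first $n$ cycles has residual at most $2\|x_0-x^*\|/(k\sqrt n)$.*

*Proof.* The point $y_k$ is a convex combination of $x$ and the earlier $Ty_j$, so Step 2 has the form (2.2). We use the known potential for Halpern's iteration (compare [7, 20]),
$$V_j=\tfrac12j(j-1)\|g_j\|^2+j\langle g_j,y_j-x\rangle.$$
Step 1 gives
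$$y_{j+1}-y_j=\frac{x-y_{j+1}}j-g_j=\frac{x-y_j-jg_j}{j+1}.$$
In the inequality $\frac12\|g_{j+1}-g_j\|^2\le\langle g_{j+1}-g_j,y_{j+1}-y_j\rangle$, pair the first expression with $g_{j+1}$ and the second with $g_j$. Multiplication by $j(j+1)$ gives $V_{j+1}\le V_j$, so $V_k\le V_1=0$.

Together with $\langle g_k,y_k-x^*\rangle\ge\frac12\|g_k\|^2$, this yields $\langle g_k,x-x^*\rangle\ge\frac k2\|g_k\|^2$. Hence
$$\|x_m-x^*\|^2\le\|x_{m-1}-x^*\|^2-\tfrac{k^2}4\|g_k\|^2.$$
Sum over the $n$ cycles. ∎

For affine problems the optimal polynomial can be applied factor by factor, as in Young's method [21].

**Proposition 4.3.** *Let $T$ be affine and nonexpansive with fixed point $x^*$, and put $c_m=\cos\frac{2\pi m}{2n+1}$. The two-step scheme*
$$x_m=\frac{x_{m-1}-2c_mTx_{m-1}+T^2x_{m-1}}{2-2c_m}\qquad(1\le m\le n)$$
*satisfies $\|x_n-Tx_n\|\le2\|x_0-x^*\|/(2n+1)$.*

*Proof.* Comparing zeros and values at $1$ gives $\prod_mR_m(z)=(1+z+\dots+z^{2n})/(2n+1)$. If $U$ is the linear part of $T$, then $x_n-Tx_n=(I-U^{2n+1})(x_0-x^*)/(2n+1)$. ∎

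We next let the coefficients depend on the problem. Call a $k$-step scheme *continuously adaptive* if each coefficient is a continuous function of the Gram matrix of the responses observed so far. The function need only be defined on positive semidefinite matrices with positive diagonal. An example is restarted regularized extrapolation [14]: its weights minimize $\|\sum c_jg_j\|^2+\lambda\sum c_j^2$ subject to $\sum c_j=1$, where $\lambda>0$.

**Theorem 4.4.** *Theorem 3.5 holds, with the same constant, for continuously adaptive $k$-step schemes.*

*Proof.* As in performance estimation [22], describe a run by the Gram matrix of $(x_0,g_1,\dots,g_N)$. Write $\varepsilon=\varepsilon(k,n)$.

Choose numbers $r_i\ge2$ successively as follows. On the compact set of Gram matrices with $\varepsilon\le\|g_l\|\le r_l$ for $l<i$, the coefficients prescribed before evaluation $i$ are bounded. Take $r_i$ so large that any such coefficients, applied to any vectors with $\|x_0\|\le1$ and $\|g_l\|\le r_l$ for $l<i$, give $\|y_i\|\le r_i/2$.

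Let $\mathcal K$ be the set of Gram matrices with $\|x_0\|\le1$ and $\varepsilon\le\|g_i\|\le r_i$ for all $i$. It is nonempty, compact and convex. On reading $Z\in\mathcal K$, the rule prescribes a full list of coefficients $\pi(Z)$, continuous in $Z$. Let $\Phi(Z)$ be the set of Gram matrices of admissible runs of the predetermined scheme $\pi(Z)$ with $\|x_0\|\le1$ and all $\|g_i\|\ge\varepsilon$.

By Theorem 3.5, $\Phi(Z)$ is nonempty. Admissibility implies $\|g_i\|\le2\|y_i\|$, so induction on $i$ gives $\Phi(Z)\subset\mathcal K$. Each slack is linear in the Gram matrix of the run, with coefficients continuous in $Z$. Thus $\Phi$ has convex values and closed graph.

Kakutani's fixed point theorem [23] gives $Z\in\Phi(Z)$. Realize this run by Lemma 2.4. By induction on the evaluations, the adaptive scheme applied to the resulting mapping chooses the coefficients $\pi(Z)$ and generates exactly this run. ∎

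In a Banach space the continuity assumption can be dropped, and one problem serves for all schemes.

**Theorem 4.5.** *There are a nonexpansive $T:\ell_\infty\to\ell_\infty$ with $T0=0$ and a point with $\|x_0\|_\infty\le1$ such that the following holds. For all $k,n$ and all coefficients allowed in Definition 2.1, every evaluation point of the first $n$ cycles satisfies*
$$\|y-Ty\|_\infty\ge\varepsilon(k,n)/2.$$
*In particular, the bound holds for every realization of any adaptive or randomized rule.*

*Proof.* Fix $k,n$. For a fixed mapping and starting point, the residuals depend continuously on the coefficients. The instance that Theorem 3.5 assigns to a list of coefficients therefore has all residuals above $\varepsilon(k,n)/2$ on a neighbourhood of that list. Countably many such neighbourhoods cover the set of all lists.

Collect the corresponding instances for all $k,n$, and let them act coordinatewise on the $\ell_\infty$-sum $Y$ of their spaces. This gives the assertion in $Y$.

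The space $Y$ has a countable norming family of functionals, so it embeds linearly and isometrically in $\ell_\infty$. Extend each scalar coordinate $T_\nu$ of the mapping by $x\mapsto\inf_{y\in Y}(T_\nu y+\|x-y\|_\infty)$. The extension is a nonexpansive self-mapping of $\ell_\infty$, and all iterates remain in $Y$. ∎

**Remark 4.6.** In terms of the number $N=kn$ of evaluations, Theorems 3.5, 4.2 and 4.4 identify the optimal order in Hilbert space as $(kN)^{-1/2}$, up to logarithms. For these schemes, order $1/N$ thus requires cycles of nearly $N$ steps. The results do not cover inner coefficients outside the simplex, varying resolvent parameters, or discontinuous and randomized rules in Hilbert space. We do not know whether the logarithmic factor can be removed.
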